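# Relevancy without the Metric: The Exact Exponent of Regret for Filters

Claude

*Autonomous unpublished manuscript*

## Abstract

Tsamardinos and Aliferis [12] proved that no definition of relevancy that ignores the performance metric can solve the feature selection problem. Their theorem does not say how much such a definition must lose. We determine this loss, up to logarithmic factors, for every fixed number $K$ of classes. Suppose that a filter keeps $nk$ features and is then compared, under a bounded loss function unknown to it, with the best $k$ features for that loss. Its minimax excess risk is $n^{-K/(K-1)+o(1)}$. The lower bound holds already for classification with a reject option, for randomized filters, and for faithful distributions. The upper bound holds for every discrete distribution, whatever the number of features. A single ranking of the features attains it for all losses and all budgets at once.

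## 1 Feature Selection When the Metric Is Unknown

Features are often chosen before the costs of errors are known. In this section we define the price of choosing them so early, discuss earlier work, and state our result.

Kohavi and John [8] showed that relevant features need not form an optimal subset. Tsamardinos and Aliferis [12, Theorem 1] showed that this failure affects every rule that maps a distribution to "relevant" subsets without consulting the metric. Their proof picks a metric that rewards a subset the rule has rejected, regardless of predictive performance. It therefore says nothing about metrics based on expected loss, about approximate optimality, or about filters that keep extra features.

Let $\Phi$ be a finite set of features, each with finitely many values, and let $T\in\{1,\dots,K\}$ be the target. We write $X_S$ for the values of the features in $S\subseteq\Phi$.

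**Definition 1. Loss and risk.** A *loss* is a function $\ell:A\times\{1,\dots,K\}\to[0,1]$, where $A$ is a finite set of actions. The *risk* of $S$ is $R_\ell(S)=\min_\delta E\,\ell(\delta(X_S),T)$, where $\delta$ ranges over all decision rules.

This is the sample-limit performance of the best learner on $S$, as in the problem $FSP_2$ of [12]. Bounded losses with infinitely many actions, such as the squared loss, are also covered, since finitely many actions approximate all the risks $R_\ell(S)$ arbitrarily well.

**Definition 2. Regret.** The *regret* of $U\subseteq\Phi$ against a family $\mathcal S$ of subsets is
$$\sup_\ell\ \max_{S\in\mathcal S}\ \big(R_\ell(U)-R_\ell(S)\big).$$
Let $r_K(k,n)$ be the supremum, over all $\Phi$ and all distributions with $K$ classes, of the smallest regret of a set with at most $nk$ features against $\{S:|S|\le k\}$.

Thus $r_K(k,n)$ is the best guarantee available to a definition of relevancy that knows the distribution but not the loss.

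Several lines of work are close to this question. For the 0/1 loss, Cover and Van Campenhout [3] showed that subsets can be ranked in any monotone order, and Nilsson et al. [10] related the optimal subset to strong relevancy. The Parcel method [11] handles unknown costs for two classes by combining subsets along an ROC convex hull. Van Rooyen and Williamson [13, 14] study loss-independent features through Le Cam's deficiency, and observe that the loss can change how features are ranked. Omnipredictors [5, 7] are single predictors that serve many losses, and Bateni et al. [2] count the linear scores they need. Hu et al. [6] select a few functions from a class so that every member of the class can be predicted from them.

The usual potential argument, of the kind used in [5], gives $r_K(k,n)\le\sqrt{\ln K/(2n)}$. Indeed, add $n$ subsets greedily by mutual information with $T$. At some step every candidate has conditional information at most $(\ln K)/n$, and Pinsker's inequality applies. We know of no better published exponent for $K\ge3$. The true exponent exceeds $1$ for every $K$.

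**Theorem 1.** *There is an absolute constant $C_0$ such that, for all integers $K\ge2$ and $k,n\ge1$,*
$$\frac1{256K}\,n^{-K/(K-1)}\ \le\ r_K(k,n)\ \le\ (K\log_2 2n)^{C_0}\,n^{-K/(K-1)}.$$

For fixed $K$, regret $\varepsilon$ therefore takes $k\,\varepsilon^{-(1-1/K)}$ features in the worst case, up to logarithmic factors. The case $n=1$ recovers the impossibility theorem of [12], with a metric that is just expected loss under a feature budget. Section 2 proves the lower bound. Sections 3 and 4 prove the upper bound, which is the main contribution.

## 2 What Every Metric-Independent Relevancy Must Lose

In this section we construct a distribution on which many natural losses each require their own $k$ features. We write $\Delta\subset\mathbb R^K$ for the probability simplex and $e_1,\dots,e_K$ for its vertices.

**Theorem 2.** *For all $K\ge2$ and $k,n\ge1$ there are a distribution and $2n$ losses with the following property. For every random subset $U$ with $E|U|\le nk$, one of these losses satisfies*
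$$E\,R_\ell(U)-\min_{|S|\le k}R_\ell(S)\ \ge\ \frac1{256K}\,n^{-K/(K-1)}.$$

*Proof.* Put $s=\lceil(2n)^{1/(K-1)}\rceil$ and $M=Ks\le4Kn^{1/(K-1)}$. Choose a set $\mathcal C$ of $2n$ points of $\Delta$ whose first $K-1$ coordinates lie in $\{1/M,\dots,s/M\}$. All $K$ coordinates are then positive multiples of $1/M$.

Let $C$ be uniform on $\mathcal C$. For $c\in\mathcal C$ and $1\le i\le k$, let $b_{c,i}$ be fair bits, independent of each other and of $C$. The features are the pairs $(C,b_{c,i})$, and the $k$ features with index $c$ form *group $c$*. Let $\pi_c\in\{0,1\}$ be the parity of the bits in group $c$. Given all the features, $T$ has distribution
$$C+\frac{\pi_C}{2M}(e_1-e_2).$$

The loss $\ell_c$ charges $(\mathbf 1\{T\ne y\}+c_y)/2$ for predicting class $y$, and $(1-\frac1{4M})/2$ for abstaining. If the posterior of $T$ is $x$, the least expected loss is $(1-g_c(x))/2$, where
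$$g_c(x)=\max\Big\{\frac1{4M},\ \max_y\,(x_y-c_y)\Big\}.$$

Consider the segment $x(t)=c'+t\delta/M$, where $c'\in\mathcal C$, $\delta=e_1-e_2$ and $0\le t\le1/2$. Suppose first that $c'\ne c$. Then $z=M(c'-c)$ is a nonzero integer vector with sum zero. Among the indices maximizing $z_y$, take one that maximizes $\delta_y$. This index maximizes $z_y+t\delta_y$ on the whole segment, with value at least $1/2$. Hence $g_c$ is affine on the segment, and learning $\pi_{c'}$ is worthless under $\ell_c$. It follows that group $c$ has the same $\ell_c$-risk as the full feature set. In particular, no subset does better.

If $c'=c$, then $g_c(x(t))=\max\{1/4,t\}/M$. The average of the two endpoint values exceeds the midpoint value by $1/(8M)$. So, given $C=c$, ignorance of $\pi_c$ costs $1/(16M)$. Any set that omits a member of group $c$ therefore has excess risk at least $1/(32nM)$ under $\ell_c$.

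On average $U$ contains at most $n$ complete groups. Some group is thus incomplete with probability at least $1/2$. For its loss the expected excess risk is at least $1/(64nM)$. $\square$

Faithfulness does not remove the obstruction. Strictly positive distributions faithful to a complete Bayesian network are dense [9], and every risk is 1-Lipschitz in total variation. Restricting Definition 2 to such distributions leaves $r_K(k,n)$ unchanged.

## 3 Designing a Filter That Ignores the Loss

In this section we describe the filter and bound the number of subsets it selects. It works for an arbitrary family of candidates, and yields the following form of the upper bound.

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. For every distribution with $K\ge2$ classes, every nonempty family $\mathcal S$ of feature subsets and every integer $n\ge1$, some union of at most $n$ members of $\mathcal S$ has regret at most $(K\log_22n)^{C_0}n^{-K/(K-1)}$ against $\mathcal S$.*

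Fix an integer $m\ge2$, and set
$$N=8K,\qquad\lambda=m^{-2},\qquad\rho=4Km^{-1/(K-1)}.$$
Informally, the filter pursues two goals. A further candidate should improve a decision only with probability about $1/m$, and then only by about $\rho$. Either goal may fail for a given loss, but only if the features just selected have already brought a comparable gain for that loss. The product $\rho/m$ is the rate we want.

### 3.1 Cells, Bodies and Questions

Cut the range of each of the first $K-1$ coordinates into $\lfloor m^{1/(K-1)}\rfloor$ equal intervals. This partitions $\Delta$ into at most $m$ *cells*, each of $\ell_1$-diameter at most $\rho$.

**Definition 3. Body.** Let $B_0\subset\mathbb R^K$ be the closed $\ell_1$-ball of radius $\lambda/N$ about the origin. A *body* is a closed convex set $B$, possibly unbounded, with $B=-B$ and $B\supseteq B_0$.

**Lemma 1.** *If $B,B'$ are bodies, $B'$ is bounded and $B'\not\subseteq NB$, then $\operatorname{vol}(B\cap B')\le\operatorname{vol}(B')/8$.*

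*Proof.* Take $v\in B'\setminus NB$ and a linear functional $g$ with $|g|\le1$ on $B$ and $g(v)>N$. Let $\sigma(t)$ be the area of $B'\cap\{g=t\}$, normalized so that $\operatorname{vol}B'=\int\sigma$. By Brunn's theorem [4], $\sigma^{1/(K-1)}$ is concave on its support. It is also even, so $\sigma\le\sigma(0)$ and $\operatorname{vol}(B\cap B')\le2\sigma(0)$. On the other hand, $B'$ contains the two cones over its central section with apexes $\pm v$. Their total volume is at least $2N\sigma(0)/K=16\sigma(0)$. $\square$

For a finite-valued random variable $F$, let $\eta_F=E[e_T\mid F]\in\Delta$ be the posterior of the target.

**Definition 4. Signals and questions.** Given $F$, a *signal* from $S\in\mathcal S$ is a finite-valued function of $F$, $X_S$ and fresh independent randomness. A *question* is a signal of the form $(J,Y)$ with $Y\in\{-1,1\}$. Its *center* and *direction* are the random vectors
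$$c=\eta_{F,J},\qquad v=E[Ye_T\mid F,J].$$
For each cell $z$, the question defines a measure $\omega_z(\cdot)=P(c\in z,\ v\in\cdot)$ on the unit $\ell_1$-ball. The *noisy answer* $\tilde Y$ is $Y$ times an independent sign of mean $1/N$.

Replacing $Y$ by $\tilde Y$ keeps $c$ and replaces $v$ by $v/N$. Given $(F,J)$, each value of $\tilde Y$ has probability at least $1/3$.

### 3.2 The Filter

The filter maintains a random variable $F$, a bounded body $H$ that depends on the value of $F$, and a nonrandom finite measure $\nu_z$ for each cell $z$. To *reveal* $J$ means to replace $F$ by $(F,J)$ and $H$ by the convex hull of $H$ and $\pm(\eta_{F,J}-\eta_F)$. Let $W=\{2^{-i}:0\le i\le\lceil3\log_2m\rceil\}$.

**Rule 1.** If a signal $J$ satisfies $P(\eta_{F,J}-\eta_F\notin NH)\ge1/m$, reveal $J$.

**Rule 2.** If a question $(J,Y)$, a cell $z$, a body $B$ and a level $w\in W$ satisfy
$$\nu_z(B^c)\le w\le\omega_z\big((NB)^c\big),$$
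reveal $J$, then reveal $Y$, and add $\omega_z$ to $\nu_z$.

The filter is shown in Figure 1. Its remaining parameters are
$$\gamma=\frac1{5N},\qquad\kappa=\frac{\gamma^2}{18(K+1)^3},\qquad L=\Big\lceil\frac1\kappa\ln\frac2{\lambda^2}\Big\rceil,$$
$$u=K\Big\lceil\log_2\frac K\lambda\Big\rceil,\qquad q=u\Big\lceil2N^2\ln\frac u\lambda\Big\rceil,\qquad\beta=3Lq,\qquad L'=\Big\lceil(\beta+1)\ln\frac1\lambda\Big\rceil.$$

```
F = constant;  U = empty set
Repeat L' times                                  (a round)
    Repeat L times                               (a stage)
        H = B_0;  nu_z = 0 for every cell z
        While Rule 1 or Rule 2 applies to some candidate S
            Apply the rule and set U = U ∪ S     (a move)
Return U
```

Figure 1: The filter.

The rules test properties of distributions and never mention a loss. After fixing an arbitrary choice whenever several moves are possible, the sequence of moves and the output $U$ are nonrandom. The variable $F$ is always a function of $X_U$ and of randomness independent of $(X_\Phi,T)$.

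**Lemma 2.** *Each stage makes at most $m(|W|+1)D$ moves, where $D=K\ln(2N/\lambda)$.*

*Proof.* During a stage $H$ only grows, and it stays inside the $\ell_1$-ball of radius $2$. So $E\ln(\operatorname{vol}H/\operatorname{vol}B_0)$ is nondecreasing and lies in $[0,D]$. By Lemma 1, Rule 1 raises it by at least $(\ln8)/m$. Hence Rule 1 is used at most $mD$ times.

For a cell $z$ and a level $w$, put
$$\Psi=\inf_{B'}\Big[\ln\frac{\operatorname{vol}B'}{\operatorname{vol}B_0}+\frac{\nu_z(B'^c)}w\Big],$$
where $B'$ ranges over bounded bodies. This quantity is nonnegative and nondecreasing. Taking the unit $\ell_1$-ball shows that it is at most $D$.

Suppose that Rule 2 is applied with $z,w,B$, and consider any bounded body $B'$. If $B'\subseteq NB$, the bracket at $B'$ grows by at least $1$. Otherwise, Lemma 1 and $\nu_z(B^c)\le w$ show that the old bracket at $B'$ exceeds the old bracket at $B\cap B'$ by at least $\ln8-1>1$. In both cases the new bracket at $B'$ is at least the old value of $\Psi$ plus $1$. So each pair $(z,w)$ is used at most $D$ times. $\square$

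## 4 The Regret of the Filter

In this section we fix a loss and a competitor $S\in\mathcal S$. We show that each round removes a fixed fraction of the excess risk, up to a small error.

Identify each action $a$ with its utility vector $(1-\ell(a,y))_y\in[0,1]^K$, and put
$$f(x)=\max_a\langle a,x\rangle\quad(x\in\mathbb R^K),\qquad\operatorname{val}(F)=Ef(\eta_F).$$
The function $f$ is convex, positively homogeneous and 1-Lipschitz in $\ell_1$. We have $\operatorname{val}(X_S)=1-R_\ell(S)$, and revealing a variable never decreases $\operatorname{val}$.

For a question, $E[\mathbf 1\{Y=\pm1\}e_T\mid F,J]=(c\pm v)/2$. By homogeneity,
$$E[f(\eta_{F,J,Y})\mid F,J]-f(\eta_{F,J})=\Gamma(c,v):=\frac{f(c+v)+f(c-v)}2-f(c).\tag{1}$$
The function $\Gamma$ is convex and even in $v$, is 2-Lipschitz in $c$, and satisfies $0\le\Gamma(c,v)\le\|v\|_1$.

### 4.1 Noisy Questions Capture the Value of a Subset

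**Lemma 3.** *For every $F$ there are $q$ questions from $S$, with centers $c_j$ and directions $v_j$, such that*
$$E[f(\eta_{F,X_S})\mid F]-f(\eta_F)\le3\lambda+\sum_{j=1}^qE[\Gamma(c_j,v_j/N)\mid F].$$

*Proof.* Round $x=\eta_{F,X_S}$ to a vector $\hat x$ described by $u$ signs, with $\|x-\hat x\|_1\le\lambda$. List each sign $q/u$ times, obtaining $Y_1,\dots,Y_q$. Take noisy answers with independent noise, and put $J_j=(\tilde Y_1,\dots,\tilde Y_{j-1})$. The questions are $(J_j,Y_j)$.

Condition on $(F,X_S,T)$. By Hoeffding's inequality, majority voting on $J_{q+1}$ fails to recover $\hat x$ with probability at most $u\exp(-q/(2uN^2))\le\lambda$. An action $a$ optimal for $\hat x$ satisfies $\langle a,x\rangle\ge f(x)-2\lambda$. Acting on the decoded vector therefore shows that
$$E[f(\eta_{F,J_{q+1}})\mid F]\ge E[f(x)\mid F]-3\lambda.$$
By (1), the sum in the statement telescopes to $E[f(\eta_{F,J_{q+1}})\mid F]-f(\eta_F)$. $\square$

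### 4.2 Some Stage Is Quiet

Fix a round. Let $F_0,F_1,\dots,F_e$ be the successive versions of $F$ in that round, with one time step for each revealed variable. Write $\eta_s=\eta_{F_s}$. The stages end at nonrandom times $t_1\le\dots\le t_L=e$, and we put $t_0=0$. The *gain* of the round is
$$G=\operatorname{val}(F_e)-\operatorname{val}(F_0).$$
For each action $a$, define
$$Z_s(a)=\lambda+E[f(\eta_e)\mid F_s]-\langle a,\eta_s\rangle.$$
This is a martingale with values in $[\lambda,2]$.

**Definition 5. Quiet stage.** Stage $i$ is *quiet* if $|Z_s(a)/Z_{t_{i-1}}(a)-1|\le\gamma$ for all actions $a$ and all $t_{i-1}\le s\le t_i$. This event, denoted $Q_i$, is determined by $F_{t_i}$.

To control all actions at once we use a basis of maximal determinant. This device goes back to Auerbach and is known in learning theory as a barycentric spanner [1].

**Lemma 4.** *The probability that no stage of the round is quiet is at most $\lambda$.*

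*Proof.* Write $Z_s(a)=\langle\bar a,\xi_s\rangle$, where $\bar a=(1,-a)$ and $\xi_s=(\lambda+E[f(\eta_e)\mid F_s],\ \eta_s)$. The vectors $\bar a$ span a space of some dimension $d\le K+1$. Fix a determinant on that space, and put
$$\Theta_s=\min_I\Big(\frac{\prod_{a\in I}Z_s(a)}{|\det(\bar a)_{a\in I}|}\Big)^{1/(2d)},$$
where $I$ ranges over the sets of $d$ actions that give a basis. Each term is a constant times the square root of a geometric mean of positive linear functions of $\xi_s$. So $\Theta_s$ is a concave function of the martingale $\xi_s$, and hence a supermartingale. Also $\Theta_e\ge(\lambda/2)^{1/2}\Theta_0$.

Consider stage $i$, put $p=t_{i-1}$, and condition on $F_p$. Let $I$ attain the minimum at time $p$. Then $I$ maximizes the absolute determinant among the vectors $\bar a/Z_p(a)$. By Cramer's rule, every such vector is a combination of those indexed by $I$ with coefficients in $[-1,1]$. Pairing with $\xi_s-\xi_p$ gives, for every action $a'$,
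$$\Big|\frac{Z_s(a')}{Z_p(a')}-1\Big|\le\sum_{a\in I}\Big|\frac{Z_s(a)}{Z_p(a)}-1\Big|.\tag{2}$$

Let $\tau$ be the first time in the stage at which the condition of Definition 5 fails, or $t_i$ if there is none. For $a\in I$ put $x_a=Z_\tau(a)/Z_p(a)$, which has conditional mean $1$. Set
$$\mu=\frac1d\sum_{a\in I}\sqrt{x_a},\qquad\delta=\frac1{2d}\sum_{a\in I}(1-\sqrt{x_a})^2.$$
Then $\mu+\delta=\frac1{2d}\sum_{a\in I}(1+x_a)$ has conditional mean $1$. The inequality of arithmetic and geometric means gives $\Theta_\tau\le\mu\Theta_p$.

Outside $Q_i$, (2) gives an $a\in I$ with $|x_a-1|>\gamma/d$. Then $|\sqrt{x_a}-1|\ge\gamma/(3d)$, and so $\delta\ge\kappa$. On $Q_i$ we have $\mu\ge1/2\ge\kappa$. In both cases $\mathbf 1_{Q_i^c}\,\mu\le\mu+\delta-\kappa$. Since $Q_i$ is decided by time $\tau$, optional stopping yields
$$E[\mathbf 1_{Q_i^c}\Theta_{t_i}\mid F_p]\le E[\mathbf 1_{Q_i^c}\Theta_\tau\mid F_p]\le(1-\kappa)\Theta_p.$$
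Iterating over the $L$ stages bounds the required probability by $(2/\lambda)^{1/2}(1-\kappa)^L\le\lambda$. $\square$

### 4.3 After a Quiet Stage Every Noisy Question Has Small Value

**Lemma 5.** *For every stage $i$ and every question given $F=F_{t_i}$,*
$$E[\mathbf 1_{Q_i}\Gamma(c,v/N)]\le3G+2\lambda+12\rho/m.$$

*Proof.* Write $\tilde\Gamma=\Gamma(c,v/N)$. Let $H$ and $\nu_z$ have their values at the end of the stage, when neither rule applies.

*Large values of $\tilde\Gamma$.* For every cell $z$ and every body $B$,
$$\omega_z\big((NB)^c\big)\le2\nu_z(B^c)+m^{-3}.\tag{3}$$
Indeed, if the left side exceeds $m^{-3}$, let $w\in W$ be the largest level not exceeding it. The left side is then less than $2w$, and $\nu_z(B^c)>w$ because Rule 2 does not apply.

Pick a point $c_z$ in each cell and put $\Gamma_z=\Gamma(c_z,\cdot)$. For $\sigma\ge2\rho$, the set $\{\Gamma_z\le\sigma\}$ is a body. Apply (3) to these bodies and integrate over $\sigma$, noting that the left side vanishes for $\sigma\ge1$. This gives
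$$\int(\Gamma_z(v/N)-2\rho)_+\,d\omega_z(v)\le2\int(\Gamma_z(v)-2\rho)_+\,d\nu_z(v)+m^{-3}.$$

For $c\in z$ we have $|\Gamma(c,\cdot)-\Gamma_z|\le2\rho$. By (1), each measure that was added to $\nu_z$ therefore contributes to the integral on the right at most the gain in $\operatorname{val}$ from revealing the corresponding answer $Y$. These gains total at most $G$. Summing over the cells,
$$E(\tilde\Gamma-4\rho)_+\le2G+\lambda.\tag{4}$$

*Small values of $\tilde\Gamma$.* Write $Z=Z_{t_i}$. Let $a^*$ be an action optimal for $\eta_F$, chosen as a function of $F$, and put $b=Z(a^*)=\min_aZ(a)$. Then
$$Eb=\lambda+\operatorname{val}(F_e)-\operatorname{val}(F)\le\lambda+G.$$

Fix an outcome in $Q_i$ and an action $a$. In each time step of the stage, $Z_s(a)$ changes by at most $2\gamma Z(a)/(1-\gamma)$. For an increment $h=\eta_s-\eta_{s-1}$, the number $\langle a-a^*,h\rangle$ is the change in $Z_s(a^*)$ minus the change in $Z_s(a)$. Hence
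$$|\langle a-a^*,h\rangle|\le\frac{4\gamma}{1-\gamma}Z(a)\le\frac{Z(a)}N.$$
The bound $Z(a)/N$ also holds for $h\in B_0$, because $Z(a)\ge\lambda$. It therefore holds throughout $H$. Since $\langle a-a^*,\eta_F\rangle=b-Z(a)$, we conclude that on $Q_i$
$$f(x)-\langle a^*,x\rangle\le b\qquad\text{for all }x\in\eta_F+NH.\tag{5}$$

Put $\eta'=\eta_{F,J,\tilde Y}$. By (1) and $f(c)\ge\langle a^*,c\rangle$,
$$\tilde\Gamma\le E[f(\eta')-\langle a^*,\eta'\rangle\mid F,J].$$
On $Q_i\cap\{\tilde\Gamma>b\}$, (5) thus forces $\eta'-\eta_F\notin NH$ for at least one value of $\tilde Y$. That value has conditional probability at least $1/3$. Rule 1 does not apply to the signal $(J,\tilde Y)$, so $P(Q_i\cap\{\tilde\Gamma>b\})\le3/m$.

Finally,
$$\mathbf 1_{Q_i}\tilde\Gamma\le b+4\rho\,\mathbf 1_{Q_i\cap\{\tilde\Gamma>b\}}+(\tilde\Gamma-4\rho)_+.$$
Taking expectations and using (4) proves the lemma. $\square$

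### 4.4 Completing the Proof

*Proof of Theorem 3.* In a given round, put
$$g_i=E[f(\eta_{F_{t_i},X_S})\mid F_{t_i}]-f(\eta_{t_i})\in[0,1].$$
Let $\iota$ be the first quiet stage, or $L$ if there is none. The processes $f(\eta_s)$ and $f(\eta_{F_s,X_S})$ are submartingales for the filtrations generated by $F_s$ and by $(F_s,X_S)$, respectively. The time $t_\iota$ is a stopping time for both. Optional stopping gives $\operatorname{val}(X_S)-\operatorname{val}(F_e)\le Eg_\iota$. By Lemmas 3, 4 and 5,
$$Eg_\iota\le\lambda+\sum_{i=1}^LE[\mathbf 1_{Q_i}g_i]\le\lambda+L\big(3\lambda+q(3G+2\lambda+12\rho/m)\big)\le\beta G+\theta,$$
where $\theta=17K\beta\,m^{-K/(K-1)}$.

Let $r$ and $r'$ be the values of $\operatorname{val}(X_S)-\operatorname{val}(F)$ before and after the round. Then $G=r-r'$, so $r'\le\beta(r-r')+\theta$. Equivalently,
$$r'-\theta\le\frac\beta{\beta+1}\,(r-\theta).$$
Initially $r\le1$, so after $L'$ rounds the difference is at most $\theta+\lambda$. The final $F$ is a randomized function of $X_U$, whence $\operatorname{val}(F)\le\operatorname{val}(X_U)$. Thus $R_\ell(U)-R_\ell(S)\le\theta+\lambda$. This holds for every $\ell$ and every $S\in\mathcal S$, with the same $U$.

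Each of $L,L',\beta,D,|W|$ is bounded by a fixed power of $K\log_2m$. By Lemma 2, there is an absolute constant $C_1$ such that the filter makes at most $m(K\log_2m)^{C_1}$ moves and has regret at most $(K\log_2m)^{C_1}m^{-K/(K-1)}$.

Given $n$, put $\Lambda=(K\log_22n)^{C_1}$ and $m=\lfloor n/\Lambda\rfloor$. If $m\ge2$, the filter makes at most $n$ moves and has regret at most $4\Lambda^3n^{-K/(K-1)}$. If $m<2$, this last quantity exceeds $1$ and the empty union suffices. $\square$

Theorem 2, together with Theorem 3 for $\mathcal S=\{S:|S|\le k\}$, proves Theorem 1.

## 5 Implications for Designing Filters

In this section we draw two consequences. The metrics of [12] may charge for observing features. The first consequence is that a filter needs to know the individual charges, but neither the loss nor the budget.

**Corollary 1.** *Give each feature a cost of at least $1$, and let the cost of a set be the sum. There is an ordering of $\Phi$, depending only on the distribution and the costs, with the following property. For every $b\ge1$ and every integer $n\ge1$, the longest prefix of cost at most $nb$ has regret at most $(K\log_22n)^{C_2}n^{-K/(K-1)}$ against all subsets of cost at most $b$. The constant $C_2$ is absolute.*

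*Proof.* For $i\ge0$ and $j\ge1$, apply Theorem 3 to the subsets of cost at most $2^i$, allowing $2^j$ members. The resulting set $U_{ij}$ costs at most $2^{i+j}$. List these sets by increasing key $j^22^{i+j}$. Order the features by first appearance, placing any unused ones last. The sets with key at most $t$ have total cost at most $\sum_j2t/j^2<4t$.

For $n\ge16$, choose $i$ with $b\le2^i<2b$ and the largest $j$ with $j^22^j\le n/8$. Then $U_{ij}$ lies in a prefix of cost at most $nb$, and $2^j\ge n/(16(\log_22n)^2)$. Theorem 3 gives the bound. For $n<16$ it is trivial once $C_2\ge8$. $\square$

The second consequence is that a target with many classes still enjoys a fast rate if the losses of interest span few dimensions.

**Corollary 2.** *Let $T$ have any finite number of classes. Let $\mathcal E$ be a space of functions of $T$ that contains the constants and has dimension $K\ge2$. If regret is restricted to losses with $\ell(a,\cdot)\in\mathcal E$ for all $a$, then Theorem 3 holds with this $K$ and an extra factor $8K$.*

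*Proof.* Put $d=K-1$. Choose $g_1,\dots,g_d\in\mathcal E$ with $|g_i|\le1$ so as to maximize $|\det(1,g_1,\dots,g_d)|$. By Cramer's rule, $\ell(a,\cdot)=\alpha_0+\sum_{i=1}^d\alpha_ig_i$ with $|\alpha_i|\le1$ for $i\ge1$. Consequently $|\alpha_0|\le1+d$.

Draw a new target $T'$ from $T$ alone. It equals $i\le d$ with probability $(1+g_i(T))/(2d)$, and equals $K$ otherwise. Set
$$\ell'(a,K)=\alpha_0-\sum_{i=1}^d\alpha_i,\qquad\ell'(a,i)=\ell'(a,K)+2d\alpha_i.$$
Then $E[\ell'(a,T')\mid T]=\ell(a,T)$, so every subset has the same risk in the two problems. The values of $\ell'$ lie in an interval of length $2(1+4d)\le8K$. Since $T'$ does not depend on the loss, we may apply Theorem 3 to $T'$ and rescale. $\square$

## 6 Conclusions

Relevancy cannot be both exactly optimal and independent of the metric, even when the metric is an ordinary expected loss under a feature budget. It can be approximately optimal. With $K$ classes, keeping $n$ times as many features reduces the worst-case regret to $n^{-K/(K-1)}$ up to logarithmic factors, and no filter achieves a better exponent. The guarantee needs no faithfulness and no bound on the size of the Markov blanket.

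Two questions remain open. Our bounds differ by a power of $K\log n$, which we have not tried to optimize. Also, like the definitions of relevancy in [12], our filter is a function of the exact distribution. We make no claim about its running time or its behavior on finite samples.
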